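# Uncapacitated Euclidean Hub Location: A Short Proof of the Classification of the Clique Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marín (2005) strengthened a set packing formulation of the multiple allocation uncapacitated hub location problem, for inter-hub costs satisfying the triangle inequality, and listed all the clique facets of the resulting polytope. A short, self-contained proof of this classification is given under the same assumptions: at least three points and at least three potential hubs. The routes in a clique are viewed as arcs between hubs. Either these arcs pairwise meet, and then they lie in a star or a triangle, or two of them are disjoint, and then at most four arcs are available to all the other origin–destination pairs together. Two small corrections to the original list are obtained, one concerning a misprint and the other the case of exactly three potential hubs.

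**Key words:** Clique facets, Hub location, Intersection graph, Set packing.

## 0. Introduction

In a hub location problem, the flow between each origin and each destination travels through transshipment points, called *hubs*. The hubs and the routes are to be chosen at minimum total cost.

The four-index formulation of the uncapacitated multiple allocation problem goes back to Campbell (1994). It was tightened by Skorin-Kapov et al. (1996), Hamacher et al. (2004) and Marín et al. (2006). Marín (2005) used the triangle inequality to exclude certain pairs of routes with a common origin or destination. His main result, Theorems 2–6 in Section 4 of that paper, is the list of all clique facets of the set packing polytope so obtained. Other clique inequalities for four-index models were later introduced by Landete and Peiró (2024).

The only proof of the classification known to the present author is the original one. It builds a clique node by node, and for the last two theorems alone it distinguishes 23 terminal cases, nested up to three levels deep. The proof given here starts from a single question: does the clique contain two routes without a common hub? If it does not, its routes lie in a star or a triangle. If it does, its shape is determined by a subset of four routes. One further argument shows that all the sets found are maximal.

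The formulation and the families of inequalities are Marín's. The tools are standard: breaking ties consistently among shortest paths, taking common neighborhoods twice, and the folklore fact that pairwise intersecting edges form a star or a triangle. What is new is their use to shorten the proof. No result of Marín (2005) is assumed.

Section 1 recalls the model, and Section 2 justifies the strengthened formulation. The intersection graph is described in Section 3. In Section 4 the classification is proved and matched with the original statements. Some conclusions close the paper.

## 1. Details of the Model

Let $N=\{1,\dots,n\}$ be the set of origins and destinations and $M=\{1,\dots,q\}$ the set of potential hubs. As in Marín (2005), $n,q\geqslant 3$ throughout. An amount $W_{ij}\geqslant 0$ is sent from $i$ to $j$, and opening hub $k$ costs $F_k\geqslant 0$. The route $i\to k\to m\to j$ has unit cost

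$$C_{ijkm}=\alpha_{ik}+\beta_{km}+\gamma_{mj},$$

where $\beta_{kk}=0$ and $\beta$ satisfies the triangle inequality.

The binary variable $x_{ijkm}$ indicates that this route is used, and the binary variable $y'_k$ indicates that hub $k$ is closed. With a large constant $L$, the set packing formulation is

$$\text{(SPUE)}\qquad \max\ \sum_k F_ky'_k+\sum_{i,j,k,m}W_{ij}(L-C_{ijkm})\,x_{ijkm}$$

subject to

$$\sum_{k,m}x_{ijkm}\leqslant 1\qquad\forall i,j,\tag{1}$$

$$x_{ijkm}+y'_h\leqslant 1\qquad\forall i,j,k,m,\ \forall h\in\{k,m\}.\tag{2}$$

An ordered pair of hubs is called an *arc* and written $km$. Its *tail* is $k$, its *head* is $m$, and it is a *loop* if $k=m$. Two arcs *meet* if they have a hub in common, and are *disjoint* otherwise. The arc of the variable $x_{ijkm}$ is $km$.

## 2. Strengthening the Formulation

Marín's formulation (UEHLP) adds to (SPUE), for all values of the indices, the constraints

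$$x_{ijkm}+x_{ij'\ell m}\leqslant 1,\qquad x_{ijkm}+x_{ij'\ell k}\leqslant 1\qquad(\ell\neq k),\tag{3}$$

$$x_{ijkm}+x_{i'jk\ell}\leqslant 1,\qquad x_{ijkm}+x_{i'jm\ell}\leqslant 1\qquad(\ell\neq m).\tag{4}$$

Arcs $km$ and $k'm'$ with $k\neq k'$ meet if and only if $m'=m$, $m'=k$ or $m=k'$. Hence (3) says exactly that *if two routes from one origin have arcs that meet, these arcs have the same tail*. Constraints (4) say the same of destinations and heads.

The next result justifies these constraints. It is not needed for the classification.

**THEOREM 1.** *(SPUE) has an optimal solution satisfying all of (3) and (4).*

*Proof.* Take an optimal solution, with set of open hubs $H$. Give each routed pair $(i,j)$ a cheapest arc $km\in H\times H$, breaking ties by minimizing $k+m$. The solution remains optimal.

Let $km$ be the arc given to $(i,j)$, let $h\in\{k,m\}$, and put $f(\ell)=\alpha_{i\ell}+\beta_{\ell h}$. For every $\ell\in H$,

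$$f(k)+\beta_{hm}+\gamma_{mj}=C_{ijkm}\leqslant C_{ij\ell m}\leqslant f(\ell)+\beta_{hm}+\gamma_{mj}.$$

Thus $f(k)\leqslant f(\ell)$. If equality holds, then $\ell m$ is also a cheapest arc, and so $k\leqslant\ell$. Therefore $k$ is the least minimizer of $f$ on $H$, which depends only on $i$ and $h$. This gives (3). The same argument for the head, with $\beta_{h\ell}+\gamma_{\ell j}$ in place of $f(\ell)$, gives (4). □

## 3. The Intersection Graph

The graph $G(n,q)$ has one node for each variable, two nodes being adjacent when they occur together in one of the constraints (1)–(4). Let $P^{nq}$ be the convex hull of the binary solutions of (1)–(4). A set of pairwise adjacent nodes is *complete*, and a maximal complete set is a *clique*.

The following general fact is due to Padberg (1973); see also Nemhauser and Trotter (1974). If $t_v$ denotes the variable of node $v$, then *$\sum_{v\in K}t_v\leqslant 1$ defines a facet of a set packing polytope if and only if $K$ is a clique of its intersection graph*. Indeed, the polytope is full-dimensional, and the inequality is valid exactly when $K$ is complete. If a node $w$ can be added to $K$, the face also lies in $t_w=0$. If not, the single nodes of $K$, together with one non-adjacent pair $\{w,v\}$, $v\in K$, for each $w\notin K$, give enough independent points on the face. These facets are the *clique facets*.

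The $q^2$ nodes $x_{ijkm}$ with given $i$ and $j$ form the *box* $(i,j)$. By Section 2, the edges of $G(n,q)$ are precisely the following.

- Any two nodes in one box are adjacent.
- The node $y'_a$ is adjacent to the $x$-nodes whose arc contains $a$.
- Nodes in different boxes with the same origin are adjacent when their arcs meet and have different tails.
- Nodes in different boxes with the same destination are adjacent when their arcs meet and have different heads.

In particular, *two different nodes with the same arc are never adjacent*. The *reversal* $x_{ijkm}\mapsto x_{jimk}$, which fixes the $y'$-nodes, is an automorphism of the graph.

**PROPOSITION 2.** *The $x$-nodes of a complete set have a common origin or a common destination.*

*Proof.* Any two of the boxes used share an origin or a destination. If two of them are $(i,j)$ and $(i,j')$ with $j\neq j'$, no box shares its destination with both, so all have origin $i$. If there are no two such boxes, all have the same destination. □

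For a set $S$ of arcs, define

$$\Gamma(S)=\{km:\ km\text{ meets every arc of }S,\text{ and no arc of }S\text{ has tail }k\}.$$

Among boxes with a common origin, $\Gamma(S)$ is the set of arcs allowed in one box of a complete set when the other boxes hold the arcs $S$. The sets $S$ that will be needed are shown in Table I. Its last column is used only in the next proof.

*Table I.* The hubs $a,b,c,d$ are different.

| Row | $S$ | $\Gamma(S)$ | Range | $T\subseteq\Gamma(S)$ |
|---|---|---|---|---|
| 1 | $ab$ | $bm\ (m\in M)$; $\ ka,kb\ (k\neq a,b)$ | $q\geqslant3$ | $bb,ca$ |
| 2 | $ab,ac$ | $ka\ (k\neq a)$; $\ bc,cb$ | $q\geqslant3$ | $ba,bc,ca,cb$ |
| 3 | $ab,ba$ | $ka,kb\ (k\neq a,b)$ | $q\geqslant4$ | $da,cb,ca,db$ |
| 4 | $ab,ac,ba$ | $ka\ (k\neq a,b)$; $\ cb$ | $q\geqslant4$ | $da,cb,ca$ |
| 5 | $ac,bd$ | $cb,cd,da,dc$ | $q\geqslant4$ | $da,cb,cd$ |

**PROPOSITION 3.**

(i) *If $da$ and $cb$ are disjoint arcs, possibly loops, then*

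$$\Gamma(\{da,cb\})\subseteq\{ab,ac,ba,bd\}.\tag{5}$$

*If one of the two is a loop, the left-hand side has at most one element.*

(ii) *In each row of Table I, $\Gamma(S)$ is as shown, its arcs have no hub common to all, and $\Gamma(\Gamma(S))=\Gamma(T)=S$.*

*Proof.* (i) An arc meeting both $da$ and $cb$ has one end in each, and its tail may not be $d$ or $c$. This gives (5). If $d=a$, only $ba$ can remain, and if $c=b$, only $ab$.

(ii) An arc meets $ab$ exactly when it contains $a$ or $b$. It meets both $ab$ and $ac$ exactly when it contains $a$ or has ends $b$ and $c$. It meets both $ac$ and $bd$ exactly when it has one end in each. Deleting the arcs with a forbidden tail gives the column $\Gamma(S)$. In each row, the arcs of $T$ already have no hub common to all.

By definition, $S\subseteq\Gamma(\Gamma(S))\subseteq\Gamma(T)$, so it remains to see that $\Gamma(T)\subseteq S$. In row 1 this follows from the loop case of (i). In row 2, an arc of $\Gamma(T)$ has its tail outside $\{b,c\}$, so its head is $b$ or $c$; to meet both $ba$ and $ca$ it must have tail $a$. In rows 3–5, apply (5) and note that $ca$ is disjoint from $bd$, that $db$ is disjoint from $ac$, and that $cd$ is disjoint from $ab$ and $ba$. □

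## 4. Clique Facets

### 4.1. THE CLASSIFICATION

In the following statement, $i,j_0\in N$, and $j(\cdot)$ is a map from $M$ to $N$, which assigns a box to each tail.

**THEOREM 4.** *Let $n,q\geqslant3$. The clique facets of $P^{nq}$ are exactly the following inequalities and their reversals: the box inequalities*

$$\sum_{k,m}x_{ij_0km}\leqslant1;\tag{6}$$

*the star inequalities*

$$y'_a+\sum_{km:\ a\in\{k,m\}}x_{i\,j(k)\,km}\leqslant1,\tag{7}$$

*with $a\in M$; the triangle inequalities*

$$\sum_{k,m\in\{a,b,c\},\ k\neq m}x_{i\,j(k)\,km}\leqslant1,\tag{8}$$

*with $a,b,c\in M$ and $j(a),j(b),j(c)$ different; and the inequalities*

$$\sum_{km\in\Gamma(S)}x_{ij_0km}+\sum_{km\in S}x_{i\,j(k)\,km}\leqslant1,\tag{9}$$

*with $S$ a row of Table I in its range of $q$, with $j(k)\neq j_0$ for every tail $k$ of $S$, and with $j(a)=j(b)$ in row 5.*

*Proof.* Call the node sets of these inequalities *listed*. They are complete by the description of the edges. For (9), note that the arcs of $S$ pairwise meet except in row 5, where they share a box. It therefore suffices to show that every complete set lies in a listed set, and that every listed set is maximal.

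**Every complete set $K$ lies in a listed set.** By Proposition 2 and reversal, assume that all $x$-nodes of $K$ have origin $i$, and name each box by its destination. Nodes of $K$ with the same tail $k$ must lie in one box. Call it $j(k)$, choosing it arbitrarily if $k$ is not a tail.

*Case 1: the arcs of $K$ pairwise meet.* If $K$ contains $y'_a$, then it contains no other $y'$-node and all its arcs contain $a$, so $K$ lies in (7). The same conclusion holds if $K$ has no $y'$-node and some hub $a$ belongs to all its arcs.

Otherwise $K$ has no $y'$-node and no hub belongs to all its arcs, so none of them is a loop. Take an arc with ends $a,b$. An arc avoiding $a$ has ends $b,c$ for some third hub $c$, and an arc avoiding $b$ then has ends $a,c$. Every arc meeting these three has both ends in $\{a,b,c\}$. If $j(a),j(b),j(c)$ are different, $K$ lies in (8). If they are all equal, it lies in (6). If, say, $j(a)\neq j(b)=j(c)$, it lies in (9), row 2.

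*Case 2: $K$ has two disjoint arcs $da$ and $cb$.* These lie in one box $j_0$, and $K$ has no $y'$-node. Let $S$ be the set of arcs of $K$ in all the other boxes. The arcs of $K$ in box $j_0$ belong to $\Gamma(S)$, and by (5),

$$S\subseteq\Gamma(\{da,cb\})\subseteq\{ab,ac,ba,bd\}.$$

If $S$ is empty, $K$ lies in (6). If $S$ is a single arc, this arc is not a loop, and $K$ lies in (9), row 1, after renaming. Otherwise $a,b,c,d$ are different by Proposition 3(i), so $q\geqslant4$, and there are two possibilities.

(a) *$S$ does not contain both $ac$ and $bd$.* Interchanging $da$ and $cb$ if necessary, assume $bd\notin S$. Then $S$ is row 2, 3 or 4, or $S=\{ac,ba\}$. The last set has the same $\Gamma$ as row 4, because $ab$ has the tail of $ac$ and the ends of $ba$. In each case $K$ lies in (9).

(b) *$S$ contains $ac$ and $bd$.* These arcs are disjoint, so $j(a)=j(b)$. If $S=\{ac,bd\}$, then $K$ lies in (9), row 5. If not, $S$ contains $ab$ or $ba$, which excludes $cd$ and $dc$ from $\Gamma(S)$. Box $j_0$ then holds only $da$ and $cb$, and $K$ again lies in (9), row 5, with the roles of the two boxes interchanged.

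**Every listed set $K$ is maximal.** By reversal, assume that $K$ is one of (6)–(9). Suppose that $v\notin K$ is adjacent to all of $K$. It is not a $y'$-node, since (7) already contains one, and in (6), (8) and (9) no hub belongs to all the arcs. So $v$ has an arc $e$. Different nodes with the same arc are not adjacent, so a contradiction follows once $e$ is shown to occur in $K$.

In (6) every arc occurs. In (7), $e$ contains $a$, and every such arc occurs. In (8) and (9), $K$ uses at least two boxes with origin $i$, so $v$ has origin $i$ by Proposition 2.

In (8), $v$ lies outside two of the three boxes, say $j(b)$ and $j(c)$. By Proposition 3(ii), row 2,

$$e\in\Gamma(\{ba,bc,ca,cb\})=\{ab,ac\}.$$

In (9), either $v$ lies in box $j_0$ and $e\in\Gamma(S)$, or it lies in another box and $e\in\Gamma(\Gamma(S))=S$. Thus $e$ always occurs in $K$. □

### 4.2. RECOVERING THE ORIGINAL STATEMENTS

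Theorems 2–6 in Section 4 of Marín (2005) sort the cliques by their $y'$-nodes, their loops (the diagonal nodes of a box) and the number of boxes they use. Sorting (6)–(9) in the same way gives Table II, where (M19) denotes formula (19) of that paper, and so on. The formulas agree after renaming the indices, and the second formula of each pair is the reversal of the first.

*Table II.* Correspondence with Marín (2005).

| Theorem | Kind of clique | Family in Theorem 4 | Original formulas |
|---|---|---|---|
| 2 | with a $y'$-node | (7) | (M19), (M20) |
| 3 | a whole box | (6) | (M21) |
| 4 | no $y'$-node, a loop, several boxes | (9), row 1 | (M22), (M23) |
| 5 | no $y'$-node or loop, at least three boxes | (9), row 3, $j(a)\neq j(b)$ | (M24), (M27) |
| | | (9), row 4, $j(a)\neq j(b)$ | (M25), (M28) |
| | | (8) | (M26), (M29) |
| 6 | no $y'$-node or loop, two boxes | (9), row 2 | (M30), (M34) |
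| | | (9), row 4, $j(a)=j(b)$ | (M31), (M35) |
| | | (9), row 5 | (M32), (M36) |
| | | (9), row 3, $j(a)=j(b)$ | (M33), (M37) |

Both assertions of each of the five theorems follow: the inequalities define facets, and there are no other clique facets of that kind. Two corrections to the original statements are necessary.

1. Formula (M30) adds $x_{ij_1ba}+x_{ij_1ca}$ to a sum which already contains these terms. Read literally, it is violated by the point of $P^{nq}$ with $x_{ij_1ba}=1$ and all other variables zero. The added terms should be $x_{ij_1bc}+x_{ij_1cb}$, as in row 2. Formula (M34) has the corresponding misprint.

2. When $q=3$, rows 3 and 4 do not give facets. Their node sets are then proper subsets of the complete set formed by the six arcs of the triangle $abc$, placed according to their tails with $j(c)=j_0$. Hence (M24), (M25), (M27) and (M28) require $q\geqslant4$. Marín's Theorem 6 is stated for four different hubs. Of its families, exactly the corrected (M30) and (M34) remain facets when $q=3$.

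## 5. Conclusions

All clique facets of $P^{nq}$ have been determined for $n,q\geqslant3$ from one reading of the added constraints: routes from a common origin that share a hub must share their first hub, and symmetrically for destinations. Pairwise meeting arcs lead to stars and triangles, while a disjoint pair leaves only the four arcs in (5). Facets of $P^{nq}$ that do not come from cliques have not been considered.

## References

1. Campbell, J.F. (1994), Integer programming formulations of discrete hub location problems, *European Journal of Operational Research* 72, 387–405.
2. Hamacher, H.W., Labbé, M., Nickel, S. and Sonneborn, T. (2004), Adapting polyhedral properties from facility to hub location problems, *Discrete Applied Mathematics* 145, 104–116.
3. Landete, M. and Peiró, J. (2024), Some new clique inequalities in four-index hub location models, *European Journal of Operational Research* 318, 768–777.
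4. Marín, A. (2005), Uncapacitated Euclidean hub location: strengthened formulation, new facets and a relax-and-cut algorithm, *Journal of Global Optimization* 33, 393–422.
5. Marín, A., Cánovas, L. and Landete, M. (2006), New formulations for the uncapacitated multiple allocation hub location problem, *European Journal of Operational Research* 172, 274–292.
6. Nemhauser, G.L. and Trotter Jr., L.E. (1974), Properties of vertex packing and independence system polyhedra, *Mathematical Programming* 6, 48–61.
7. Padberg, M.W. (1973), On the facial structure of set packing polyhedra, *Mathematical Programming* 5, 199–215.
8. Skorin-Kapov, D., Skorin-Kapov, J. and O'Kelly, M. (1996), Tight linear programming relaxations of uncapacitated p-hub median problems, *European Journal of Operational Research* 94, 582–593.
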